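# THE ROBBINS–ISBELL TWO-ARMED-BANDIT PROBLEM WITH TWO LOOKS AT THE MEMORY

Claude

*Autonomous unpublished manuscript*

**1. Summary.** In the two-armed-bandit problem with finite memory, the choice of coin depends on the last $r$ tosses. We ask how many of these a good rule must inspect at each play. Rules may be randomized, and the positions to be inspected are drawn before any of them is seen. Fix two different nondegenerate coins. With one look, the worst-case limiting frequency of the worse coin stays bounded away from zero. With two looks it can be made doubly exponentially small in $r$, by a rule which does not depend on the coins. Such a rule cannot treat the coins alike: for a symmetric two-look rule the frequency is at least $\exp(-O(r^2\log r))$. A symmetric rule attains the doubly exponential rate with three looks. In particular, the symmetry conjecture of Smith and Pyke, transferred to randomized two-look rules, is false for large $r$.

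**2. Introduction.** Two coins have unknown probabilities $p_1=1-q_1$ and $p_2=1-q_2$ of heads. One is tossed at each play, and a large long-run proportion of heads is wanted. Robbins [8] required the choice to be made from the record of the last $r$ tosses, and proposed changing coins after $r$ tails. Isbell [5] improved this rule. Smith and Pyke [11] found that the choices can themselves serve as a code. Their rule keeps one coin until the other passes a test of length nearly $2^r$, laid out along a de Bruijn sequence.

Samuels [9] showed that randomization improves all of these rules. If tests are begun only rarely, the calculation behind formula (4.1) of [11] gives the worse coin a frequency $\exp(-\Theta(2^r))$. Geiger, Eloy and Wyart [4] obtain this order by another construction, assuming a conjecture on necklaces. By the bound of Cover and Hellman [2], a doubly exponential rate is the most one can have. Rules which vary with time, as in Cover [1], are excluded here.

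The rule of Smith and Pyke finds its place in the test by reading all $r$ remembered tosses. The other time-invariant rules just mentioned also depend on all of them. Long binary sequences, however, can be generated by shift registers which read only a few positions. This suggests asking how much of the memory has to be read. Smith and Pyke also confined themselves to symmetric rules, conjecturing that every rule is matched by a symmetric one. The answer to our question turns out to depend on this restriction.

Let $r\ge2$ and $S=\{H_1,T_1,H_2,T_2\}^r$. The coordinate at *lag* $d$ gives the outcome and the coin $d$ plays ago. A *rule* is a function $R:S\to[0,1]$, the probability of using coin 2 next. It is *symmetric* if $R(\bar s)=1-R(s)$, where $\bar s$ is $s$ with the subscripts interchanged.

DEFINITION. A *$k$-look rule* is a convex combination of rules, each of which depends on at most $k$ coordinates.

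Put $\Delta=p_1-p_2$ and $m=\min(p_1,q_1,p_2,q_2)$. For $\Delta\ne0$, let $\beta(R)$ be the limiting expected frequency of the worse coin, maximized over initial states and over the two ways of numbering the coins. Equivalently, one may maximize over stationary laws and numberings. The *worth* used in [5] and [11] is
$$W(R,p_1,p_2)=\max(p_1,p_2)-|\Delta|\,\beta(R).$$
Our results are collected in Table I.

TABLE I. *Supremum of $\log(1/\beta)$ for large $r$, when the coins are fixed, $\Delta\neq0$ and $m>0$. The positive constants depend on the coins.*

| Class of rules | At least | At most |
|---|---|---|
| One look | | $\log(1/m)$ |
| Nonrandomized, $k$ looks | | $k\log(1/m)+\log(k+1)$ |
| Symmetric, two looks | $cr$ | $Cr^2\log r$ |
| Two looks | $c(1.6)^{r/248}$ | $C4^r$ |
| Symmetric, three looks | $c(1.6)^{r/248}$ | $C4^r$ |

The main results are Theorems 5.1, 5.2 and 6.1. The base of our exponential is much smaller than the base 2 available when the whole memory is read, and we have not tried to optimize it. As in [11], nothing is claimed about the speed of approach to the limiting frequency. We first dispose of the elementary entries. Part (c) below is a weak form of the bound in [2].

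LEMMA 2.1. *Let $\Delta\ne0$ and $m>0$. Then* (a) *$\beta\ge m$ for a one-look rule;* (b) *$\beta\ge m^k/(k+1)$ for a nonrandomized $k$-look rule;* (c) *$\beta\ge m^{4^r}$ for any rule.*

PROOF. If a memory filled by one particular coin never dictates a change, then $\beta=1$. Exclude this case.

(a) The stationary frequency $\alpha$ of coin 1 satisfies
$$\alpha(p_1a_1+q_1b_1)=(1-\alpha)(p_2a_2+q_2b_2),$$
where $a_i,b_i$ are the probabilities, averaged over lags, of choosing the other coin on seeing $H_i,T_i$. Renumbering changes each linear form by a factor of at most $(1-m)/m$. So for one numbering the odds on the better coin are at most $(1-m)/m$.

(b) A rule with values 0 and 1 equals each of its components, and so depends on $k$ fixed lags. Some pattern of outcomes of the better coin at those lags dictates a change. These outcomes occur with probability at least $m^k$, and the worse coin is at one of the lags with probability at most $k\beta$. Hence $\beta\ge m^k-k\beta$.

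(c) In a recurrent class of $M\le4^r$ states, the Markov chain tree theorem makes each stationary probability proportional to a sum of products of $M-1$ transition probabilities. Renumbering changes each sum by a factor of at most $m^{1-M}$. So for one numbering the odds on the better coin are at most $m^{1-M}$, and $\beta\ge m^{M-1}/2\ge m^M$. ∎

**3. The class of ring rules.** A rule which nearly always repeats the coin used $L$ plays ago maintains a circular row of $L$ coins. We shall design rules by prescribing slow changes in this row.

Let $L\le r$. A *configuration* is a function $\xi:\mathbb Z_L\to\{0,1\}$, where 0 stands for coin 1 and 1 for coin 2. A *$k$-look move* is specified by at most $k$ offsets $o\in\{0,\dots,L-1\}$ and a prescription. When the move is applied at site $i$, the coins at the sites $i+o$ are tossed, and the prescription chooses a new value of $\xi(i)$, possibly at random, from those coins and outcomes. A *ring process* is given by finitely many moves, each applied at every site at its own Poisson rate.

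DEFINITION. For small $h>0$, the *ring rule* of a ring process acts as follows. A move of rate $\lambda$ is used with probability $h\lambda$, the toss at lag $L-o$ being read for offset $o$. With the remaining probability, the coin at lag $L$ is repeated.

If the moves have $k\ge1$ looks, this is a $k$-look rule. It is symmetric if they are.

Let $b$ be continuous on $[0,1]$. A rule or process *meets the bound $b$* if, for every $(p_1,p_2)\in[0,1]^2$ and every stationary law, the expected share of coin $j$ is less than $b(|\Delta|)$ whenever $p_j=\min(p_1,p_2)$. In all limits below, $(p_1,p_2)$ is allowed to converge along with the parameter. By compactness, if all limit points of the stationary laws satisfy these strict inequalities, then the approximating rules or processes eventually meet the bound.

LEMMA 3.1. *As $h\to0$, every limit point of the stationary laws of $L$ successive coins under the ring rule is stationary for the ring process.*

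PROOF. Let $Q$ be the generator of the process. Let $\xi_0,\xi_1,\xi_2$ be the coins in three successive rounds of $L$ plays, in stationarity. Except with probability $O(h^2)$, the last two rounds contain at most one move. If the last round contains none, then $\xi_2=\xi_1$. If it contains the only one, then $\xi_1=\xi_0$ and the move reads independent tosses of the coins of $\xi_0$. Thus for every function $f$,
$$0=Ef(\xi_2)-Ef(\xi_1)=hE(Qf)(\xi_0)+O(h^2).\qquad∎$$

The next lemma is the familiar device of leaving the extreme states very rarely (see [2] and [3]). Consider a translation-invariant process in which the constant configurations $\mathbf 0$ and $\mathbf 1$ are absorbing and absorption is certain. Let $t_2>0$ be the probability of reaching $\mathbf 1$ from a single 1, and $t_1>0$ that of reaching $\mathbf 0$ from a single 0.

LEMMA 3.2. *Perturb the flip rates in a translation-invariant way, by amounts tending to zero with $\varepsilon$, so that each site of $\mathbf 1$ flips at rate $\varepsilon$ and each site of $\mathbf 0$ at rate $\sigma\varepsilon$. As $\varepsilon\to0$, the stationary law concentrates on $\mathbf 0$ and $\mathbf 1$ in the ratio $t_1:\sigma t_2$.*

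PROOF. A limit point is stationary for the unperturbed process, and so is carried by $\mathbf 0$ and $\mathbf 1$. Passages from $\mathbf 0$ to $\mathbf 1$ and from $\mathbf 1$ to $\mathbf 0$ are equally frequent. Hence $P(\mathbf 0)\sigma\varepsilon(t_2+o(1))=P(\mathbf 1)\varepsilon(t_1+o(1))$. ∎

Outcomes will enter our rules in just one way. Suppose that $\xi(i)\ne\xi(i+1)$. To *challenge* site $i$, toss both coins and flip $\xi(i)$ with probability $(1+J)/4$, where $J$ counts one for a tail at $i$ and one for a head at $i+1$. Then a 1 flips with probability $(2+\Delta)/4$, and a 0 with probability $(2-\Delta)/4$.

As a first example, take $L=r$ and challenge at rate 1 every site which differs from its right neighbor. This is imitation of the kind studied by Schlag [10]. A single 1 develops into an interval whose length is a simple random walk, and the gambler's ruin formula gives
$$t_1/t_2=[(2+\Delta)/(2-\Delta)]^{r-1}.$$
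Add spontaneous flips at rate $\varepsilon$ and apply the two lemmas. This proves

THEOREM 3.1. *For $r\ge2$ there is a symmetric two-look rule with $\beta\le(1+|\Delta|)^{1-r}$ for all $p_1\ne p_2$.*

**4. The testing process.** We want a test of exponential strength in which no step involves more than two remembered coins. The test will keep $n$ records. Record $j$ can be created only when records $j-1$ and $j-2$ are present together. Each record lasts far longer than those below it, so the evidence for the lower ones has to be earned anew each time it is used. The evidence behind the records therefore grows like the Fibonacci numbers $F_1=F_2=1,\ F_3=2,\dots$.

That a hierarchy of time scales can make $n$ binary sites exponentially sensitive to a rate was shown, in a model of molecular binding, by Owen and Horowitz [7]. Their sites are distinguishable and may interact freely. Ours must all follow the same instructions, and these may involve only pairs.

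Let $n\ge2$ and $g=124(n+1)$. Particles occupy sites of $\mathbb Z_g$, and each dies at rate $\theta\in[1/4,9/4]$. A *reaction* $u,v\to w$ of rate $\lambda$ means that, for every $z$, site $w+z$ becomes occupied at rate $\lambda$ while the *parents* $u+z$ and $v+z$ are occupied. Let $\Sigma$ consist of the *anchors* $A_0=0$, $A_1=4$, $A_2=12$ and the sites
$$X_j=124j+32,\quad Y_j=124j+48\quad(1\le j\le n),\qquad G_j=124j+72\quad(2\le j\le n).$$
Write also $G_0=G_1=A_1$. The reactions are these, where $1\le j\le n$:

1. $A_0,A_0\to A_1$, at rate $\eta$;
2. any two distinct anchors $\to$ the third, at rate $B$;
3. $A_0,X_j\to Y_j$ and $A_0,Y_j\to X_j$, at rate $B_j$;
4. $A_0,G_{j-1}\to X_j$, at rate $c/B_j$;
5. $X_2,Y_1\to G_2$, at rate $c$;
6. $A_0,X_n\to$ site 1, at rate $c/B$.

The process stops at extinction or at an *escape*, which is a birth outside $\Sigma$. An escape by reaction 6 is a *success*.

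The residues of $\Sigma$ modulo 124 are four times $0,1,3,8,12,18$, and the thirty differences of these six numbers are distinct modulo 31. So, for reactions 2 to 6, a translate of the parents can lie in $\Sigma$ only if $z$ is a multiple of 124. Each anchor is alone in its residue class. Consequently reactions 2, 3, 4 and 6 act only with $z=0$, while reaction 5 acts as $X_j,Y_{j-1}\to G_j$ for $2\le j\le n$.

LEMMA 4.1. *Let $N=5F_n$. The rates and a constant $C>0$ can be chosen so that, for every $\theta\in[1/4,9/4]$:*

(i) *from a single particle at $A_0$, the probabilities of success and of escape both lie between $C\theta^{-N}$ and $\frac32C\theta^{-N}$;*

(ii) *from any subset of $\Sigma$, the probability of escape is at most $\frac12$.*

PROOF. The rates are chosen in the order $c,B_1,\dots,B_n,B,\eta$. Each limit below holds with $\theta$ converging as well, and is therefore uniform in $\theta$.

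First hold the anchors occupied and omit reactions 1 and 6. The state $Z_j$ of the sites $X_i,Y_i,G_i$ with $i\le j$ is then a Markov chain. Its stationary law is unique, since all its particles can die. Let $\rho_j$ and $\gamma_j$ be the stationary probabilities that $X_j$ and $G_j$ are occupied, so that $\gamma_0=\gamma_1=1$.

Fix $B_1,\dots,B_{j-1}$ and let $B_j\to\infty$. If $\pi_i$ is the probability that exactly $i$ of $X_j,Y_j$ are occupied, balance of flows gives
$$\theta\pi_1=(c/B_j)P(G_{j-1}\text{ occupied};\ X_j,Y_j\text{ vacant}),\qquad 2\theta\pi_2=(B_j+O(1/B_j))\pi_1 .$$
Thus $\pi_1\to0$, and the flows into and out of the event $\{X_j,Y_j\text{ vacant}\}$ tend to zero. The measure $P(Z_{j-1}\in\cdot\,;\ X_j,Y_j\text{ vacant})$ is therefore, in the limit, invariant for $Z_{j-1}$, and hence a multiple of its stationary law. So in the limit $X_j$ and $Y_j$ agree and are independent of $Z_{j-1}$, and
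$$2\theta^2\rho_j=c\gamma_{j-1}(1-\rho_j).$$

For $j\ge2$ we also have $\theta\gamma_j=cP(X_j,Y_{j-1}\text{ occupied};\ G_j\text{ vacant})$. If every ring of the birth clock at $G_j$ were allowed to occupy it, we would obtain a dominating two-state chain with rates $c$ and $\theta$, independent of $X_j$ and $Y_{j-1}$. Hence $\gamma_j/P(X_j,Y_{j-1}\text{ occupied})$ lies between $c/(c+\theta)$ and $c/\theta$.

Taking $B_1,\dots,B_n$ large in turn, we obtain
$$\rho_j=\frac{c\gamma_{j-1}}{2\theta^2}\,e^{O(c)},\qquad \gamma_j=\frac{c\rho_j\rho_{j-1}}{\theta}\,e^{O(c)}\quad(j\ge2).$$
Therefore $\rho_j=C_j\theta^{-e_j}e^{O(c)}$, where $C_j$ is free of $\theta$ and the implied constant depends only on $n$. The exponents satisfy $e_1=e_2=2$ and $e_{j+1}=e_j+e_{j-1}+3$. Thus $e_n=N-3$.

Now release the anchors and restore reaction 6, keeping $\eta=0$. Say that a *collapse* occurs when only one anchor is left. Start from $\{A_0,A_1\}$, restart there after each success or collapse, and let $B\to\infty$. If $a_i$ is the stationary probability of having $i$ anchors, then $Ba_2=3\theta a_3+O(1/B)$. Collapses therefore occur at rate $2\theta a_2\sim6\theta^2/B$.

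The probability that an anchor is missing and the rate of restarts both tend to zero. So the law of $Z_n$ tends to the one studied above, and successes occur at a rate asymptotic to $c\rho_n/B$. After a collapse the anchors are never renewed, and a later success has probability at most $c/(B\theta)$. Hence the probability $\tau$ of success from $\{A_0,A_1\}$ tends to $c\rho_n/(6\theta^2+c\rho_n)$. For large $B$, then,
$$\tau=C'\theta^{1-N}e^{O(c)},\tag{4.1}$$
with $C'$ free of $\theta$. The mean time from three anchors to collapse is $(B+5\theta)/(6\theta^2)$. So for large $B$ the probability of success from any subset of $\Sigma$ is at most
$$(c/B)\,[(B+5\theta)/(6\theta^2)+1/\theta]\le3c.\tag{4.2}$$

Finally restore reaction 1. The mean duration of the process without it is bounded uniformly in $\theta$ and in the initial set, so the probability that it ever acts is $O(\eta)$. A single particle at $A_0$ produces $\{A_0,A_1\}$ with probability $\eta/(\eta+\theta)$, and otherwise dies. Both probabilities in (i) are therefore $(\eta/\theta)\tau(1+O(\eta))$. If $c$ was taken small enough, (4.1) and (4.2) give the lemma for small $\eta$. ∎

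**5. The rules with two and three looks.** Let $r\ge744$, and put
$$n=\lfloor r/248\rfloor-1,\qquad N=5F_n,$$
so that $2g\le r$. To the reactions of Lemma 4.1 add the *filling* reactions $0,1\to w$, one for each $w\ne0,1$, at a large common rate $B'$. They are inactive on subsets of $\Sigma$.

Define *Process I* on $\{0,1\}^{\mathbb Z_g}$ by regarding the 1's as particles. Births occur by the reactions, and spontaneously at rate $\sigma\mu^2$ per site. A particle at $i$ dies at rate $k_i^2$, where
$$k_i=\mu+(1+\Delta/2)\,1\{i+1\text{ is vacant}\}.$$

Suppose first that $\mu=0$. The constant configurations are absorbing, and deaths lead from any other configuration to $\mathbf 0$. On subsets of $\Sigma$ we have the testing process with $\theta=(1+\Delta/2)^2$. If $B'$ is large, a success is followed with probability at least $\frac34$ by the filling of the ring before any death. Hence
$$\tfrac34C\theta^{-N}\le t_2(\theta)\le\tfrac32C\theta^{-N}.$$
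Adding particles raises the birth rates and lowers the death rates, while raising $\theta$ raises the death rates. The usual order-preserving coupling ([6], Chapter III) therefore shows that $t_1(\theta)$ is nondecreasing.

Choose $\sigma=t_1(1)/t_2(1)$ and let $\mu\to0$. By Lemma 3.2, the limiting odds on coin 1 are at least $\theta^N/2$ if $\Delta\ge0$, and at most $2\theta^N$ if $\Delta\le0$. In the first case $\theta\ge1+|\Delta|$, and in the second $1/\theta\ge1+|\Delta|$. So we may fix $\mu>0$ for which Process I meets the bound $3(1+|\Delta|)^{-N}$.

A difficulty remains. A move which spends both looks on the parents cannot leave the site unchanged when a parent is missing, because it has not seen the site. It must destroy particles as well as create them. The remedy is to keep two copies of each site and repair such damage quickly.

THEOREM 5.1. *For $r\ge744$ there is a two-look rule, not depending on the coins, such that for all $p_1\ne p_2$ in $[0,1]$,*
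$$\beta\le3(1+|\Delta|)^{-N}.$$
*In particular, its worth is everywhere at least $\max(p_1,p_2)-3/N$.*

PROOF. Take $L=2g$, and call $i$ and $i+g$ *twins*. Use the following moves, none of which needs more than two looks.

*Slow moves.* For each reaction $u,v\to w$ of rate $\lambda$, replace $\xi(i)$ by $\xi(i+u-w)\,\xi(i+v-w)$ at rate $\lambda/2$. Also set $\xi(i)=1$ at rate $\sigma\mu^2/2$.

*Medium moves.* At rate $2K$, challenge $i$ if $\xi(i)=1$ and $\xi(i+1)=0$. At rate $K\mu$, set $\xi(i)=0$. Together these turn a 1 into a 0 at rate $Kk_i$.

*Fast move.* At rate $2K^2$, replace $\xi(i)$ by $\max(\xi(i),\xi(i+g))$.

Call a pair of twins *split* if they disagree, and let $K\to\infty$. Every fast flip mends a split pair, and one is available whenever a pair is split. All other flips have total rate $O(K)$. So the stationary laws concentrate on unsplit configurations, which we identify with configurations on $\mathbb Z_g$. Conditioned on this set, they are stationary for the process watched only while it is in the set. We compute the limiting rates of that process.

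An excursion from the set begins with a slow flip, at rate $O(1)$, or with a medium flip, at rate $O(K)$. It contains $j$ further flips which are not fast with probability $O(K^{-j})$, and a further slow flip with probability $O(K^{-2})$. In the limit we need only consider one slow flip, one medium flip, or two medium flips, followed in each case by fast flips.

A slow flip from 0 to 1 is completed by the fast move, and one from 1 to 0 is undone. This gives the births of Process I. Medium flips are undone unless both twins receive one, which happens at the limiting rate
$$2Kk_i\cdot Kk_i/(2K^2)=k_i^2.$$
This gives its deaths. So every limit point of the stationary laws is stationary for Process I. For large $K$ the ring process meets the same bound, and by Lemma 3.1 so does its ring rule for small $h$. The last assertion follows from $(1+x)^N\ge Nx$. ∎

The fast move favors coin 2. With a third look it can instead favor whichever coin differs from its surroundings, and this restores symmetry.

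THEOREM 5.2. *For $r\ge744$ there is a symmetric three-look rule, not depending on the coins, with $\beta\le r^r(1+|\Delta|)^{-N}$ for all $p_1\ne p_2$ in $[0,1]$.*

PROOF. Call a site *isolated* if it differs from both neighbors. On $\mathbb Z_{2g}$ use these symmetric moves.

*Slow moves.* For each reaction of rate $\lambda$, replace $\xi(i)$ at rate $\lambda/2$ by the majority of $\xi(i)$, $\xi(i+u-w)$ and $\xi(i+v-w)$. Also flip $\xi(i)$ at rate $\varepsilon/2$.

*Medium move.* At rate $2K$, challenge $i$ if it is isolated.

*Fast move.* At rate $2K^2$, flip $\xi(i)$ if it differs from $\xi(i+g)$ and equals $\xi(i+1)$.

A split pair whose right neighbors are unsplit is mended to the value opposite to theirs. If all pairs were split and no fast flip were available, then $\xi$ would alternate, and twins would agree since $g$ is even. So a fast flip is available whenever a pair is split, and the preceding analysis of excursions applies.

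A slow flip at $i$ has a lasting effect exactly when the pairs $i$ and $i+1$ agreed beforehand. A medium flip creates no new isolated site. One medium flip is undone, and so are two on distinct nonadjacent pairs. Two on the same pair flip it, at the limiting rate $\theta_+=(1+\Delta/2)^2$ for a 1 and $\theta_-=(1-\Delta/2)^2$ for a 0.

There remains the case of medium flips on two adjacent isolated pairs $i$ and $i+1$, which has limiting rate $2(1-\Delta^2/4)$. Three fast flips are then available, two in pair $i$ and one in pair $i+1$. Exactly one of the three leaves pair $i$ changed, and pair $i+1$ is always restored.

The limit is therefore the following *Process II* on $\mathbb Z_g$. A site which equals its right neighbor flips at rate $\varepsilon$, and also by each reaction whose two parents differ from it. An isolated site flips at rate $\theta_\pm$, increased by $\frac23(1-\Delta^2/4)$ if its right neighbor is isolated too.

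Take $\varepsilon=0$. Absorption in $\mathbf 0$ or $\mathbf 1$ is certain. Indeed, flipping an isolated site reduces the number of runs, and in a nonconstant configuration without isolated sites the filling reactions can shorten a run from the left until it has length one. While the 1's form a subset of a translate of $\Sigma$, they perform the testing process with death rate $\theta_+$. The same holds for the 0's, with $\theta_-$.

Just after a success of the 1's, they occupy $D\cup\{1\}$, where $0\in D\subset\Sigma$. The filling reactions can now flip, from left to right, every 0 which is followed by a 0. This takes at most $g$ steps and leaves 0's exactly on the translate $D-1$. For large $B'$ the total jump rate never exceeds $B'g^2$, so these steps have probability at least $g^{-2g}$. By Lemma 4.1(ii), the remaining 0's then die out with probability at least $\frac12$. The same argument applies with 0 and 1 interchanged. Hence both $t_1$ and $t_2$ are positive, and
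$$t_1\ge\tfrac12g^{-2g}C\theta_-^{-N},\qquad t_2\le\tfrac32C\theta_+^{-N}.$$
For $\Delta\ge0$ this gives $t_2/t_1\le3g^{2g}(1+\Delta)^{-N}<r^r(1+\Delta)^{-N}$, and the case $\Delta\le0$ is symmetric. Choose $\varepsilon$ by Lemma 3.2 with $\sigma=1$, then $K$, and then $h$. ∎

**6. The class of symmetric two-look rules.** We now show that the third look in Theorem 5.2 cannot be spared. A symmetric two-look rule can only imitate one of the tosses it sees, or reject the coin of both. We shall see that the worse coin, once introduced, has a chance at least $\exp(-O(r^2\log r))$ of spreading so far that it is about as hard to remove as it was to introduce.

THEOREM 6.1. *If $r\ge2$, $\Delta\ne0$ and $m>0$, every symmetric two-look rule has*
$$\beta\ge(m/r^2)^{8r^2}.$$

PROOF. Write $R=\sum_{a<b}w_{ab}R_{ab}$, where $R_{ab}$ reads lags $a$ and $b$. On replacing $R_{ab}(s)$ by $\frac12[R_{ab}(s)+1-R_{ab}(\bar s)]$, we may suppose each component symmetric. If its two tosses were made with different coins, it *copies* lag $a$ or lag $b$. If they were made with the same coin, it keeps that coin or *rejects* it. In both cases the probabilities depend only on the two outcomes.

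Let $\varepsilon$ be the maximum, over pairs and outcomes, of $w_{ab}$ times the probability of rejection. Let $\omega_d$ be the maximum, over pairs containing $d$ and outcomes, of $w_{ab}$ times the probability of copying lag $d$. Note that $w_{ab}\le\omega_a+\omega_b$. If $\varepsilon=0$ then $\beta=1$, so suppose $\varepsilon>0$.

Put $z=m/r^2$, let coin 2 be the worse, and fix a stationary law. As in Lemma 2.1(b),
$$P(\text{the memory holds only coin 1, and coin 2 is used next})\ge(m^2-r\beta)\varepsilon.\tag{6.1}$$
If $\varepsilon\ge r^{-2}$, this gives $\beta\ge m^2/(r^2+r)\ge z^2$. Assume therefore that $\varepsilon<r^{-2}$.

Fix a pair $a<b$ with $w_{ab}\ge2/r^2$. For outcomes $y,y'$ at these lags, let $\phi(y,y')\in\{a,b\}$ be a lag which $R_{ab}$ copies with probability at least $\frac12$. Call a play *obedient* if its coin equals the coin at lag $\phi(y,y')$. Given any past, this has probability at least $\min(w_{ab}/2,\,w_{ab}-\varepsilon)\ge r^{-2}$. Hence each step consisting of a prescribed outcome and an obedient next play has conditional probability at least $z$.

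Let $g_1$ be the value of $\phi$ if $\phi$ is constant, and $\gcd(a,b)$ otherwise. Given $g_i$, let $\nu_i$ be the largest $\omega_d$ with $g_i\nmid d$, attained at $d_i$; put $\nu_i=0$ if there is no such $d$. Stop if $\nu_i<2\varepsilon$, and otherwise set $g_{i+1}=\gcd(g_i,d_i)$. Let $l$ be the last index.

Call a play *$i$-regular* if its coin equals the coin at some lag divisible by $g_i$. Obedient plays are $i$-regular for all $i$, and $i$-regular plays are $(i+1)$-regular. Given any past,
$$P(\text{the next play is not }i\text{-regular})\le r^2\max(\nu_i,\varepsilon).\tag{6.2}$$
For there are at most $r^2/2$ pairs, and a pair contributes at most $2\nu_i$, $\max(\nu_i,\varepsilon)$ or $\varepsilon$, according as none, one or both of its lags are divisible by $g_i$.

A residue class of plays modulo $g_i$ is *full* when all its members in the memory used coin 2. Plays which are $i$-regular keep it full. Let $\kappa_i$ be the least conditional probability, given a past ending with the choice of coin 2 at a play $j$ (its outcome not yet drawn), that the class of $j$ becomes full before any later play fails to be $i$-regular. We claim that
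$$\kappa_1\ge z^{4r^2/g_1}.\tag{6.3}$$

If $\phi$ is constant, $r$ obedient plays suffice. Suppose it is not. Then the lags $a,b$ can be named $e,e'$ so that the following holds. Given any *exceptional* plays, from $j+b$ onward and more than $3r$ apart, the outcomes from play $j$ onward can be prescribed so that $\phi$ equals $e'$ at the exceptional plays and $e$ at all other plays from $j+b$ onward. There are three cases.

If $\phi(H,T)\ne\phi(T,H)$, take $e=\phi(H,H)$. A lone tail among heads changes $\phi$ at exactly one play, and can be placed accordingly.

If $\phi(H,T)=\phi(T,H)$ and exactly one of $\phi(H,H),\phi(T,T)$ has this value, say the former, call the value $e$. Prescribe heads except at lags $a$ and $b$ from each exceptional play.

In the remaining case $\phi$ records whether its arguments agree, and any sequence of its values can be arranged, one outcome at a time.

Now make play $j_0=j+b$ copy lag $b$, declaring it exceptional if $b=e'$. Take further exceptional plays $j_s$, for $1\le s<e/g_1$, with
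$$j_s\equiv j_{s-1}+e'\pmod e,\qquad 3r<j_s-j_{s-1}\le4r.$$
If all plays are obedient, then by induction the class of $j_s$ modulo $e$ uses coin 2 from $j_s$ onward. These classes make up the class of $j$ modulo $g_1$, which is thus full after $r$ more plays. At most $4r^2/g_1$ steps have been used, and (6.3) follows.

Next let $i<l$, and suppose that a class $U$ modulo $g_i$ is full. We show that, with probability at least $z^{3r}$, coin 2 is chosen at a play of $U+d_i$ with all intervening plays $i$-regular. Divide the future into blocks of $2r$ plays, and pick a play of $U+d_i$ in the second half of a block. With conditional probability at least $z^{2r}$, the earlier plays of the block are obedient and this play sees outcomes at which the maximum $\omega_{d_i}=\nu_i$ is attained. Since lag $d_i$ shows coin 2, that coin is then chosen with probability at least $\nu_i-\varepsilon\ge\nu_i/2$. On the other hand, by (6.2), a block contains a play which is not $i$-regular with probability at most $2r^3\nu_i$. Both estimates hold in each block until the matter is decided. The required probability is therefore at least
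$$\frac{z^{2r}\nu_i/2}{z^{2r}\nu_i/2+2r^3\nu_i}\ge\frac{z^{2r}}{1+4r^3}\ge z^{3r}.$$

The play which introduces coin 2 into $U+d_i$ is $(i+1)$-regular and spoils no full class. A class modulo $g_{i+1}$ is the union of the $g_i/g_{i+1}$ classes $U,U+d_i,U+2d_i,\dots$. Filling these in turn gives
$$z^{3r}\kappa_{i+1}\ge(z^{3r}\kappa_i)^{g_i/g_{i+1}}.$$
By (6.3) and $g_1\le r$, it follows that $\kappa_l\ge(z^{3r}\kappa_1)^{g_1}\ge z^{7r^2}$.

Let $E$ be the set of memory states having a full class modulo $g_l$. Its probability is at most $r\beta$. By (6.2), exits from $E$ have frequency at most $2r^3\varepsilon\beta$. After the event in (6.1), the chain reaches $E$ by $l$-regular plays with probability at least $\kappa_l$. It cannot pass on the way through a memory holding only coin 1, since regular plays would preserve that condition. So any two such passages are separated by an exit from $E$, and
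$$(m^2-r\beta)\,\varepsilon\,\kappa_l\le2r^3\varepsilon\beta .$$
Hence $\beta\ge m^2\kappa_l/(3r^3)\ge z^{7r^2+3}\ge z^{8r^2}$. ∎

Comparison with Theorem 5.1 gives the following.

COROLLARY 6.1. *Let $r\ge744$. The rule of Theorem 5.1 has strictly greater worth than every symmetric two-look rule with memory $r$ at each $(p_1,p_2)$ for which $m>0$ and*
$$N\log(1+|\Delta|)>8r^2\log(r^2/m)+\log3 .$$
*This holds for all large $r$, uniformly on compact sets on which $m>0$ and $\Delta\ne0$.*

The conjecture of [11] itself concerns nonrandomized rules which read the whole memory, and it is not decided by this corollary. We also leave open the exact order, between $r$ and $r^2\log r$, in the third line of Table I.
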